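# Sharp Variance Bounds and Efficient Regression Adjustment with Neighboring Outcomes in Randomized Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

Design-based variances contain a cross-term between the two potential outcomes of the same unit. Fréchet–Hoeffding bounds on this term use the marginal distributions of the outcomes, possibly given covariates. When units are arranged in space or time, the outcomes of other units carry further information, and we determine how much. We consider two-arm Bernoulli or completely randomized experiments without interference. The population is fixed, occupies a cube of $\mathbb Z^d$, and has bounded fourth moments. No outcome model or mixing condition is assumed. We derive the sharp asymptotic bounds on the cross-term and show that they can coincide even when effects are heterogeneous. We then construct a single Wald interval, based on adjustment for neighboring outcomes, that is asymptotically valid for all such populations. Within every class of population sequences whose observable local statistics share a limit, no valid interval, whatever its center, has a smaller worst-case limiting expected length. For Gaussian fields with summable covariances and a nonsingular spectrum the bounds are explicit, and the interval is asymptotically no longer than that of generalized least squares with known covariance.

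## 1 Introduction

Neyman (1923) introduced potential outcomes for the plots of a field. His variance formula contains the covariance between the two potential outcomes of a plot. No plot reveals both, so design-based inference relies on upper bounds. Aronow et al. (2014) found the best bound that can be computed from the two marginal distributions, and Mikhaeil and Green (2024) extended it to general regression adjustment.

These bounds take no account of where the plots lie. Yet neighboring plots resemble each other, as do consecutive patients or server requests. Each potential outcome of a unit can be observed together with any choice of one potential outcome per neighbor. These overlapping joint distributions restrict the cross-term, and they also allow a more precise estimate of the effect. Agronomists have adjusted for neighboring yields since Papadakis (1937), usually on the strength of a spatial model.

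This paper determines what can be gained from neighbors when randomization is the only source of validity. We treat two-arm Bernoulli and completely randomized experiments without interference, on lattice populations with bounded fourth moments. There are three main results.

1. **The sharp bound.** We construct an estimator of the cross-term that is conservative for every such population. When local statistics converge, it is asymptotically at most the largest value compatible with the observed process. For populations drawn from a stationary ergodic field, no conservative estimator is asymptotically smaller (Theorem 1).
2. **One interval for all populations.** We combine this estimator with a regression on neighboring outcomes. The resulting Wald interval is always asymptotically valid. When local statistics converge, its limiting length is at most $2z_{1-\alpha/2}\sqrt{V^*/N}$, for a quantity $V^*$ defined in Section 3 (Theorem 2).
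3. **A matching lower bound.** Every valid interval, of any form, is at least this long along some population sequence with the same observable limit (Theorem 3).

The gains can be large. Under constant effects, Neyman's bound is already exact for the difference in means. Nevertheless $V^*$ replaces the variance of the outcome by its variance given all other units, which can be smaller by any factor. The cross-term can also be point-identified. If the control outcomes are a moving sum $\eta_i+\eta_{i+1}$ of independent, identically distributed noise, the experiment identifies the whole joint distribution of a unit's potential outcomes, whatever the treated outcomes are. Section 5 gives these examples and the Gaussian formulas.

**Related work:** Wang et al. (2020) sharpen the variance bound by conditioning on covariates. Ji et al. (2023) use weak transport duality to make covariate-assisted bounds valid under misspecification, and we borrow this idea. Our bound reduces to the covariate-conditional one when units are independent.

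Quadratic bounds that use products across units appear in Mukerjee et al. (2018), Bai et al. (2025) and Harshaw et al. (2026). The last of these characterizes the admissible quadratic bounds for a given linear estimator. Park and Wager (2026) give a general conservative variance estimator under interference. We optimize over all conservative estimators and over the point estimator as well.

Unbiased adjustment by predictions that leave out a unit's own data is due to Aronow and Middleton (2013) and Wu and Gagnon-Bartsch (2018). Model-based neighbor adjustment is developed by Bartlett (1978) and Besag and Kempton (1986). Theorem 3 is in the spirit of the bound of Godambe and Joshi (1965), which concerns unbiased estimators and independent units. Our duality proof combines duality for overlapping marginals (Rüschendorf, 1991) with the tiling argument used for Ornstein's distance (Gray et al., 1975). The Gaussian calculation resembles the Frisch scheme (Ning et al., 2015).

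## 2 Setup

The $N=n^d$ units occupy the cube $\{1,\dots,n\}^d$, where $d$ is fixed. The case $d=1$ describes units ordered in time. Unit $i$ carries fixed values $\theta_i=(X_i,Y_i(1),Y_i(0))$, with covariates $X_i$ in a Euclidean space. The target is $\tau=N^{-1}\sum_i\tau_i$, where $\tau_i=Y_i(1)-Y_i(0)$.

Fix $p\in(0,1)$ and put $q=1-p$. In a Bernoulli randomized experiment (BRE), the assignments $Z_i$ are independent with mean $p$. In a completely randomized experiment (CRE), a uniformly chosen set of $\lfloor pN\rfloor$ units is treated. We observe $O_i=(X_i,Z_i,Y_i)$, where $Y_i=Y_i(Z_i)$. All three theorems hold for both designs.

**Assumption 1 (Bounded fourth moments).** $\sup_N N^{-1}\sum_i\{Y_i(1)^4+Y_i(0)^4\}<\infty$.

An interval $C_N$ is *valid* if $\liminf P(\tau\in C_N)\ge1-\alpha$ along every population sequence satisfying Assumption 1. An estimator $\hat u$ of a population quantity $u_N$ is *conservative* if $P(\hat u<u_N-\epsilon)\to0$ for all $\epsilon>0$ along every such sequence. We write $z=z_{1-\alpha/2}$.

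Indices are read modulo $n$, and $|j|$ is the maximum norm. A function $g$ is *local with range $r$* if it depends only on sites with $|j|\le r$. We write $g_i$ for its value when site $i$ is taken as the origin, and $\bar g=N^{-1}\sum_i g_i$.

An *adjustment* $f$ is a local function of the observed data that does not depend on $(Z_0,Y_0)$. It may use $X_0$ and the covariates, assignments and outcomes of the neighbors. Put

$$\xi_i=\frac{Z_i-p}{\sqrt{pq}},\qquad \mu_i=\sqrt{q/p}\,Y_i(1)+\sqrt{p/q}\,Y_i(0).$$

The adjusted estimator is

$$\hat\tau(f)=\frac1N\sum_i\Big\{\frac{Z_iY_i}{p}-\frac{(1-Z_i)Y_i}{q}-\xi_if_i\Big\}=\tau+\frac1N\sum_i\xi_i(\mu_i-f_i).\tag{1}$$

It is unbiased under a BRE. Ordinary regression adjustment with outcome models $m_1,m_0$ corresponds to $f=\sqrt{q/p}\,m_1(X_0)+\sqrt{p/q}\,m_0(X_0)$.

## 3 Sharp Variance Bounds

### 3.1 Population Fields and Sharp Variance Bounds

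Extend the population periodically to $\mathbb Z^d$ and view it from a uniformly chosen site. The resulting law $\Gamma_N$ is the *population field*. It is stationary by construction and records the frequencies of local patterns in the fixed population.

**Assumption 2 (Convergence of local statistics).** $\Gamma_N$ converges weakly, in the product topology, to a law $\Gamma$.

This assumption describes the limiting length of our interval and is not needed for validity. Under Assumption 1 it holds along subsequences whenever the covariate distributions are tight. It holds almost surely for populations cut from a stationary ergodic field.

For a stationary law $\gamma$, let $E_\gamma$ denote expectation when $\theta\sim\gamma$ and the $Z_i$ are independent Bernoulli($p$) variables, independent of $\theta$. All laws below have finite fourth outcome moments, and adjustments are taken to be square-integrable. Define

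$$D_i=\xi_i(\mu_i-f_i),\qquad V(f,\gamma)=\sum_jE_\gamma[D_0D_j],\qquad c(\gamma)=E_\gamma[Y_0(1)Y_0(0)].$$

We also use the observable quantities

$$\kappa=\Big(\frac{qZ_0}{p^2}+\frac{p(1-Z_0)}{q^2}\Big)Y_0^2,\qquad \hat\mu=\Big(\sqrt{\tfrac qp}\,\frac{Z_0}{p}+\sqrt{\tfrac pq}\,\frac{1-Z_0}{q}\Big)Y_0 .$$

**Lemma 1.** *Let $f$ have range $r$, and put $v_f=\kappa-2\hat\mu f_0+\sum_{|j|\le r}\xi_0\xi_jf_0f_j$. Then*

$$V(f,\gamma)=E_\gamma(\mu_0-f_0)^2+\sum_{0<|j|\le r}E_\gamma[\xi_0\xi_jf_0f_j]=E_\gamma[v_f]+2c(\gamma).\tag{2}$$

*Under a BRE with $n>4r$, we have $N\operatorname{Var}\hat\tau(f)=V(f,\Gamma_N)$.*

*Proof.* Condition on $\theta$. If $|j|>r$, then $\xi_j$ is independent of the other factors of $D_0D_j$, so the expectation vanishes. If $j\ne0$, then $\xi_j$ is independent of $\xi_0(\mu_j-f_j)$ and $\xi_0$ is independent of $\xi_jf_0$. Only the term in $f_0f_j$ therefore survives. Finally, $Z_0$ is independent of $f_0$, while $E[\hat\mu\mid\theta]=\mu_0$ and $E[\kappa\mid\theta]=\mu_0^2-2Y_0(1)Y_0(0)$. This gives (2). Averaging over sites gives the last claim. ∎

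The sum over $j\neq0$ cannot be ignored. Take $d=1$, $p=1/2$, $Y_i(1)=1$, $Y_i(0)=-1$ and $f_0=Y_{-1}+Y_1$. The mean squared residual is $2$, but $V=4$. Treating neighboring outcomes as ordinary covariates would halve the variance.

Let $\Pi(\Gamma)$ be the set of stationary laws that give the process $(O_i)$ the same law as $\Gamma$ does. Equivalently, $(X_i,Y_i(z_i))_i$ has the same law as under $\Gamma$ for every fixed assignment $(z_i)$. This set is closed and has fixed one-variable marginals. Hence it is compact and $c$ is continuous on it. Let $c^+(\Gamma)$ and $c^-(\Gamma)$ be the maximum and minimum of $c$ over $\Pi(\Gamma)$.

Because $v_f$ is observable, the sharp variance bound is

$$\mathrm{SVB}(f,\Gamma)=\max_{\gamma\in\Pi(\Gamma)}V(f,\gamma)=E_\Gamma[v_f]+2c^+(\Gamma).$$

For ordinary regression adjustment, every $\gamma\in\Pi(\Gamma)$ has the same residual marginals. The bound is then no larger than the marginal bound of Mikhaeil and Green (2024).

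By (2), the same $\gamma$ is least favorable for every $f$. We can therefore define

$$V_{\rm eff}(\gamma)=\inf_fV(f,\gamma),\qquad V^*(\Gamma)=\inf_f\mathrm{SVB}(f,\Gamma)=\max_{\gamma\in\Pi(\Gamma)}V_{\rm eff}(\gamma).\tag{3}$$

### 3.2 Duality for Stationary Couplings

Let $\varphi(y_1,y_0)$ be continuous with $|\varphi|\le C(1+y_1^2+y_0^2)$, and put

$$\varphi^+(\Gamma)=\max_{\gamma\in\Pi(\Gamma)}E_\gamma\varphi(Y_0(1),Y_0(0)).$$

The choices $\varphi=\pm y_1y_0$ give $c^+$ and $-c^-$.

A *certificate* for $\varphi$ is a continuous local function $g$ of the observed data with two properties. First, $|g|\le C_g(1+\sum_{|j|\le r}Y_j^2)$, where $r$ is its range. Second,

$$E[g\mid\theta]\ge\sum_j\lambda_j\,\varphi(Y_j(1),Y_j(0))\quad\text{for every }\theta,$$

where the weights $\lambda_j$ have finite support and sum to one. It follows that $E_\gamma g\ge E_\gamma\varphi$ for every stationary $\gamma$, including $\Gamma_N$.

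For example, take finitely supported filters with $\sum_ja_jb_j=1/2$. Expand $\{\sum_ja_jY_j(1)-\sum_jb_jY_j(0)\}^2\ge0$ and estimate each observable product by inverse probability weighting. The result is a certificate for $y_1y_0$. Filters supported on a single site give bounds of Neyman's type.

**Lemma 2.** *For each $\varphi$ there are certificates $g_1,g_2,\dots$, where $g_k$ has range at most $k$ and $C_{g_k}=O(k)$, such that $\inf_kE_\Gamma g_k=\varphi^+(\Gamma)$ for every stationary $\Gamma$.*

The proof is in Appendix A.

## 4 Estimation of Sharp Variance Bounds

Let $K=\lceil\log N\rceil$ and $\hat\varphi=\min_{k\le K}\bar g_k$. We write $\hat c$ for this estimator when $\varphi=y_1y_0$.

**Theorem 1.** *Let $\varphi_N=N^{-1}\sum_i\varphi(Y_i(1),Y_i(0))$.*

*(a) The estimator $\hat\varphi$ is conservative for $\varphi_N$.*

*(b) Under Assumptions 1 and 2, $\hat\varphi\le\varphi^+(\Gamma)+o_p(1)$.*

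*(c) Let the populations be cut from a draw of a stationary ergodic $\Gamma$ with finite fourth moments. Then every conservative estimator $\tilde\varphi$ satisfies $\tilde\varphi\ge\varphi^+(\Gamma)-o_p(1)$, where probability is over the draw and the assignment.*

The proof is in Appendix B.

*Remark.* For bounded continuous $f$, the average $\bar v_f$ consistently estimates $E_{\Gamma_N}v_f$. Hence $\bar v_f+2\hat c$ is conservative for $V(f,\Gamma_N)$, and no conservative variance estimator improves on $\mathrm{SVB}(f,\Gamma)$ in the sense of (c). If $c^+(\Gamma)=c(\Gamma)$, this variance estimator is consistent.

### 4.1 Calculation of the Adjustment and the Interval

Let $h_1=1,h_2,\dots$ list the monomials in the following variables: $Z_j$ and $\tanh Y_j$ for $j\ne0$, and $\tanh$ of each coordinate of every $X_j$. Order them so that $h_k$ has range at most $k$.

For $k,l\le K$, define

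$$\hat b_k=\frac1N\sum_i\hat\mu_ih_{k,i},\qquad \tilde A_{kl}=\frac1N\sum_i\sum_{|j|\le K}\xi_i\xi_{i+j}h_{k,i}h_{l,i+j}.$$

Let $\hat A$ be the positive semidefinite matrix nearest to $\tilde A$ in Frobenius norm. Unlike a least-squares Gram matrix, it includes the terms with $j\neq0$ in (2). Set

$$\hat\beta=(\hat A+K^{-2}I)^{-1}\hat b,\qquad \hat\tau=\hat\tau\Big(\sum_{k\le K}\hat\beta_kh_k\Big),$$

$$\hat V=\big(\bar\kappa-2\hat\beta^\top\hat b+\hat\beta^\top\hat A\hat\beta+2\hat c\big)_++K^{-1},\qquad \hat C_N=\hat\tau\pm z\sqrt{\hat V/N}.$$

**Theorem 2.** *(a) The interval $\hat C_N$ is valid.*

*(b) Under Assumptions 1 and 2, $\hat V\le V^*(\Gamma)+o_p(1)$ and*

$$\limsup\sqrt N\,E|\hat C_N|\le2z\sqrt{V^*(\Gamma)}.$$

*Moreover, $\sqrt N(\hat\tau-\tau)=T_N+o_p(1)$ with $ET_N=0$ and $\limsup ET_N^2\le V_{\rm eff}(\Gamma)$.*

The proof is in Appendix B.

*Remark.* Validity does not require the lists $(g_k)$ and $(h_k)$ to be rich. Any sublists chosen in advance may be used, provided that $g_1$ and $h_1$ are kept.

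### 4.2 A Lower Bound for All Estimators and Intervals

The next result places no restriction on the form of the procedure. It may be biased, nonlocal or randomized, and it may be tailored to $\gamma$.

**Theorem 3.** *Let $\gamma$ be stationary with finite fourth moments.*

*(a) For every valid interval $C_N$ there is a sequence of fixed populations, satisfying Assumption 1 and $\Gamma_N\to\gamma$, along which*

$$\liminf\sqrt N\,E|C_N|\ge2z\sqrt{V_{\rm eff}(\gamma)}.$$

*(b) For every estimator $\tilde\tau$ there is such a sequence along which $\liminf N\,E(\tilde\tau-\tau)^2\ge V_{\rm eff}(\gamma)$.*

The proof is in Appendix C. Its key step shows that the best unbiased estimator on a finite block yields a neighbor adjustment that is at least as precise.

**Corollary 1.** *Let $\Gamma$ be stationary with finite fourth moments. Let $\mathcal S(\Gamma)$ consist of the sequences that satisfy Assumptions 1 and 2 with a limit in $\Pi(\Gamma)$. Then*

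$$\min_{C_N\ \mathrm{valid}}\ \sup_{\mathcal S(\Gamma)}\ \limsup_N\sqrt N\,E|C_N|=2z\sqrt{V^*(\Gamma)},$$

*and $\hat C_N$ attains the minimum for all $\Gamma$ simultaneously.*

*Proof.* The function $V^*$ is constant on $\Pi(\Gamma)$, so Theorem 2 gives the upper bound. For the lower bound, apply Theorem 3 to a maximizer in (3). ∎

## 5 Examples

The propositions in this section are proved in Appendix D. Their hypotheses describe the limit $\Gamma$. The analyst does not need to know or assume them.

### 5.1 Independent Units and Constant Effects

**Proposition 1.** *(a) If the $\theta_i$ are independent under $\Gamma$, then $V^*(\Gamma)=E\operatorname{Var}(\mu_0\mid X_0)$, computed with $Y_0(1)$ and $Y_0(0)$ comonotone given $X_0$.*

*(b) If $\tau_0$ is constant under $\Gamma$, then*

$$V^*(\Gamma)=\frac1{pq}\,E\operatorname{Var}\big(Y_0(0)\mid X_0,\ (X_j,Y_j(0))_{j\ne0}\big).$$

Part (a) recovers the covariate-conditional Fréchet–Hoeffding bound. In part (b), Neyman's variance would be $\operatorname{Var}(Y_0(0))/(pq)$.

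### 5.2 Point Identification

**Proposition 2.** *Suppose that, under $\Gamma$, $Y_0(0)$ is almost surely a function of the covariates and $(Y_j(0))_{j\ne0}$. Then $(Y_0(1),Y_0(0))$ has the same joint law under every $\gamma\in\Pi(\Gamma)$. The hypothesis holds when $d=1$ and $Y_i(0)=\eta_i+\eta_{i+1}$ with independent, identically distributed $\eta_i$.*

Nothing is required of the treated outcomes beyond the standing stationarity and moment conditions. By Theorem 1, $\hat\varphi$ is then consistent for every $\varphi$, while remaining conservative for all other populations. In particular, the variance of the individual effects can be estimated consistently.

### 5.3 Gaussian Fields

Suppose that there are no covariates and that $C_{ab}(j)=\operatorname{Cov}_\Gamma(Y_0(a),Y_j(b))$ is absolutely summable. Define

$$S_{ab}(\omega)=\sum_jC_{ab}(j)e^{\mathrm i j\cdot\omega},\qquad \Delta^\pm=\min_\omega\Big\{\sqrt{S_{11}S_{00}-(\operatorname{Im}S_{10})^2}\mp\operatorname{Re}S_{10}\Big\}.$$

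Let $S_\tau=\sum_j\operatorname{Cov}_\Gamma(\tau_0,\tau_j)$ be the long-run variance of the individual effects.

**Proposition 3.** *(a) We have $[c^-,c^+]\subseteq[c(\Gamma)-\Delta^-,\,c(\Gamma)+\Delta^+]$, with equality if $\Gamma$ is Gaussian.*

*(b) Let $\Gamma$ be Gaussian and let $S(\omega)$ be positive definite for all $\omega$. Consider the generalized least squares estimator of the difference of the two field means, computed with the true covariance. Then $N$ times its model variance given $Z$ converges in probability to a constant $V_{\rm GLS}$, and*

$$V^*(\Gamma)=V_{\rm GLS}-S_\tau+2\Delta^+\le V_{\rm GLS}.\tag{4}$$

Formula (4) extends Neyman's Cauchy–Schwarz bound. For independent units with standard deviations $\sigma_1,\sigma_0$, it reduces to $\sigma_1^2/p+\sigma_0^2/q-(\sigma_1-\sigma_0)^2$.

For Gaussian marginals, the Fréchet–Hoeffding interval for the cross-term has width $2\sigma_1\sigma_0$. By part (a), the width of the identified interval is at most $2\min_\omega\sqrt{S_{11}S_{00}}$. A single frequency with little power therefore suffices to make it narrow.

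To illustrate, take $d=1$ and $p=1/2$. Let each arm be a centered Gaussian autoregression with covariance $\rho^{|j|}$, where $0\le\rho<1$. Under constant effects, Proposition 1 gives $V^*=4(1-\rho^2)/(1+\rho^2)$.

If the two arms are instead independent, then $\Delta^+=(1-\rho)/(1+\rho)$ and $S_\tau=2(1+\rho)/(1-\rho)$. A gap of length $k$ between successive observations of one arm contributes information $(1-\rho^k)/(1+\rho^k)$ about its mean. Hence

$$V_{\rm GLS}=4\Big/\sum_{k\ge1}2^{-k}\frac{1-\rho^k}{1+\rho^k}.$$

| Population | $\rho$ | Marginal sharp bound | $\mathrm{SVB}(0,\Gamma)$ | $V^*$ |
|---|---|---|---|---|
| Constant effects | 0.5 | 4 | 4 | 2.40 |
| Constant effects | 0.8 | 4 | 4 | 0.88 |
| Independent arms | 0.5 | 4 | 2.67 | 2.23 |
| Independent arms | 0.8 | 4 | 2.22 | 1.01 |

*Table 1: Limiting variance bounds, multiplied by $N$, computed from the formulas above. In all four cases the marginal sharp bound equals the conventional bound.*

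## 6 Conclusion

For lattice populations under Bernoulli or complete randomization, the search for the shortest interval separates into two problems. One is to find the best neighbor adjustment. The other is to find the worst stationary coupling compatible with the observed process. One procedure solves both asymptotically, and its validity rests on randomization and a moment bound alone.

The results have limits. We give no rate at which $V^*$ is approached, and the universal lists are too large to be practical without further choices. Optimality of the length is a worst-case statement within each class $\mathcal S(\Gamma)$, so shorter intervals are possible along particular sequences. The proofs of sharpness cut the lattice into blocks with small boundaries. They do not extend to expander networks, where we do not know the sharp bound.

# Appendix

We repeatedly use two consequences of Lemma 1. First, over growing cubes $\Lambda$,

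$$V(f,\gamma)=\lim|\Lambda|^{-1}E_\gamma\Big(\sum_{i\in\Lambda}D_i\Big)^2\ge0.\tag{5}$$

Second, among adjustments of a fixed range, $V(f,\gamma)$ is continuous in $f$ in $L^2$. Polynomials are dense in $L^2$ of any probability measure on a compact cube. The infima in (3) may therefore be restricted to finite linear combinations of the $h_k$.

## A Proof of Lemma 2

Every certificate satisfies $E_\Gamma g=E_\gamma g\ge E_\gamma\varphi$ for all $\gamma\in\Pi(\Gamma)$. Thus $E_\Gamma g\ge\varphi^+(\Gamma)$. We construct certificates that approach this value.

*(i) Truncation.* For an integer $M\ge1$, let $\varphi_M$ be $\varphi$ with both arguments clipped to $[-M,M]$. Choose a continuous $\psi_M$ with

$$6Cy^2\mathbb 1\{|y|>M\}\le\psi_M(y)\le6Cy^2\mathbb 1\{|y|>M/2\}.$$

Then $|\varphi-\varphi_M|\le\psi_M(y_1)+\psi_M(y_0)$. At site $0$, the right side is the conditional mean of the observable

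$$t_M=\psi_M(Y_0)\{Z_0/p+(1-Z_0)/q\}.$$

Also $E_\Gamma t_M\to0$ as $M\to\infty$.

*(ii) Duality on a block.* Let $B=\{0,\dots,m-1\}^d$, and compactify every real coordinate to $[-\infty,\infty]$. The average $\varphi_{M,B}$ of $\varphi_M$ over $B$ is continuous on the compactified space of configurations $\theta_B$. So is $\mathcal Eg=E[g\mid\theta_B]$ for each continuous function $g$ of the compactified observations $O_B$.

Sion's (1958) minimax theorem allows us to exchange infimum and maximum for a function that is affine and continuous in each argument on convex sets, when the maximum is over a compact set. With $\nu$ ranging over the laws of $\theta_B$, it gives

$$\inf_g\Big\{E_\Gamma g+\max_{\theta_B}(\varphi_{M,B}-\mathcal Eg)\Big\}=\max_\nu\inf_g\big\{E_\nu\varphi_{M,B}+E_\Gamma g-E_\nu g\big\}=:u_{M,m}.$$

The inner infimum on the right is $-\infty$ unless $\nu$ gives $O_B$ the same law as $\Gamma$ does. Hence $u_{M,m}=E_{\nu_m}\varphi_{M,B}$ for some such $\nu_m$. This law has the one-variable marginals of $\Gamma$, so it puts no mass at infinity.

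On the left, we may absorb the maximum into $g$ as an additive constant. Thus $u_{M,m}$ is the infimum of $E_\Gamma g$ over $\mathcal G_{M,m}=\{g:\mathcal Eg\ge\varphi_{M,B}\}$.

*(iii) Tiling.* Tile $\mathbb Z^d$ with independent blocks of law $\nu_m$ and shift by a uniform element of $B$. The resulting law $\gamma_m$ is stationary, and $E_{\gamma_m}\varphi_M=u_{M,m}$. The sequence $(\gamma_m)$ is tight because its one-variable marginals are fixed.

A fixed window lies inside a single tile with probability tending to one as $m\to\infty$. Every weak limit of $\gamma_m$ therefore belongs to $\Pi(\Gamma)$. It follows that

$$\limsup_mu_{M,m}\le\varphi_M^+(\Gamma)\le\varphi^+(\Gamma)+E_\Gamma t_M.$$

*(iv) A countable list.* Each $\mathcal G_{M,m}$ has a countable subset that is dense in the supremum norm and does not depend on $\Gamma$. Add the block average of $t_M$ to each member. This gives countably many certificates for $\varphi$. The infimum of their expectations is at most $\varphi^+(\Gamma)+2E_\Gamma t_M$ for every $M$. Enumerate them, starting with one for which $m=1$ and repeating entries as needed to meet the bounds on range and growth. ∎

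## B Proofs of Theorems 1 and 2

### B.1 Local Statistics under the Two Designs

We write $\tilde O$ and $\tilde O_p$ for bounds that hold up to a fixed power of $K$, and we take $n$ large enough that $n>4K$.

Let $U_i$ be independent uniform variables, put $Z_i(s)=\mathbb 1\{U_i\le s\}$, and let $\hat p$ be the $\lfloor pN\rfloor$-th smallest $U_i$. Then $Z(p)$ is a BRE and $Z(\hat p)$ is a CRE. The two assignments differ at $O_p(\sqrt N)$ sites, and $\zeta=\sqrt{N/(pq)}\,(\hat p-p)=O_p(1)$.

**Lemma 3.** *Under Assumption 1, the following hold simultaneously for any $\tilde O(1)$ functions.*

*(a) Let $g$ have range at most $2K$ and satisfy $|g|\le\tilde O(1)(1+\sum_{|j|\le2K}Y_j^2)$. Under either design, $\bar g-E_{\Gamma_N}g=\tilde O_p(N^{-1/4})$.*

*(b) Let $a$ be $\mu$, or an adjustment of range at most $K$ with $|a|\le1$. Let $T_s(a)$ be $N^{-1/2}\sum_i\xi_ia_i$ evaluated at $Z(s)$, with $\xi_i$ still standardized by $p$. Then $T_p(a)=\tilde O_p(1)$ and*

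$$T_{\hat p}(a)=T_p(a)+\zeta\,E_{\Gamma_N}a+\tilde O_p(N^{-1/10}).$$

*Proof.* In each sum below, a term shares uniform variables with only $\tilde O(1)$ other terms. The variance of the sum is therefore at most $\tilde O(1)$ times the sum of the second moments. Chebyshev's inequality and a union bound give the simultaneous statements.

(a) For every assignment, $|g_i|\le G_i$, where the $G_i$ are deterministic and $\sum_iG_i^2=\tilde O(N)$. Under a BRE, $\bar g$ thus has mean $E_{\Gamma_N}g$ and variance $\tilde O(1/N)$. Passing to the CRE changes $\tilde O_p(\sqrt N)$ terms. By the Cauchy–Schwarz inequality, their sum changes by $\tilde O_p(N^{3/4})$.

(b) The first claim follows from the variance bound. For the second, put $m(s)=ET_s(a)$ and $W(s)=T_s(a)-m(s)$. Cover $|s-p|\le N^{-2/5}$ by $O(N^{1/5})$ cells of length $N^{-3/5}$.

Term $i$ changes between two values of $s$ only if a uniform variable in its window lies between them. The change is then $O(1+|\mu_i|)$. At each cell endpoint, $W(s)-W(p)$ therefore has variance $\tilde O(N^{-2/5})$. The maximum over the endpoints is $\tilde O_p(N^{-1/10})$.

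Within a cell, the oscillation of $\sqrt N\,T_s(a)$ is at most a constant times

$$\sum_i(1+|\mu_i|)\,\mathbb 1\{\text{a uniform variable in the window of }i\text{ lies in the cell}\}.$$

This sum has mean and variance $\tilde O(N^{2/5})$. Its maximum over the cells is $\tilde O_p(N^{2/5})$, and its mean bounds the oscillation of $\sqrt N\,m(s)$. Since $\hat p$ lies in the covered range with probability tending to one, $W(\hat p)-W(p)=\tilde O_p(N^{-1/10})$.

Finally, $a_i$ does not depend on $Z_i$, so

$$m(s)=\sqrt{N/(pq)}\,(s-p)\{E_{\Gamma_N}a+\tilde O(|s-p|)\}.$$

Evaluating at $s=\hat p$ completes the proof. ∎

### B.2 Proof of Theorem 1

(a) Each certificate satisfies $E_{\Gamma_N}g_k\ge\varphi_N$. Lemma 3(a) gives

$$\hat\varphi\ge\varphi_N-\tilde O_p(N^{-1/4}).\tag{6}$$

(b) Fix $k$. The function $E[g_k\mid\theta]$ is continuous and grows at most quadratically in the outcomes. Assumptions 1 and 2 give $E_{\Gamma_N}g_k\to E_\Gamma g_k$. Hence $\hat\varphi\le E_\Gamma g_k+o_p(1)$, and Lemma 2 applies.

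(c) An independent Bernoulli field is mixing, so its product with the ergodic law $\Gamma$ is ergodic. The law of $(O_i)$ is therefore ergodic, that is, extreme among stationary laws. Consequently $\Pi(\Gamma)$ is a face of the convex set of stationary laws of $\theta$.

The maximizers of $E_\gamma\varphi$ form a nonempty compact face of $\Pi(\Gamma)$. By the Krein–Milman theorem this face has an extreme point $\gamma^*$, which is then ergodic.

By the ergodic theorem, populations cut from almost every draw of $\gamma^*$ satisfy Assumption 1 and $\varphi_N\to\varphi^+(\Gamma)$. Conservativeness and dominated convergence give

$$P_{\gamma^*}\{\tilde\varphi<\varphi^+(\Gamma)-\epsilon\}\to0.$$

Under either design, the data have exactly the same law under $\gamma^*$ as under $\Gamma$. ∎

### B.3 Proof of Theorem 2

*(i) A deterministic adjustment.* Let $A$ and $b$ be the BRE expectations of $\tilde A$ and $\hat b$. The matrix $A$ is the covariance matrix of $(T_p(h_k))_{k\le K}$, so it is positive semidefinite. Write $f_\beta=\sum_k\beta_kh_k$. Lemma 1 gives

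$$V(f_\beta,\Gamma_N)=E_{\Gamma_N}\kappa-2\beta^\top b+\beta^\top A\beta+2c(\Gamma_N).$$

The vector $\beta_N=(A+K^{-2}I)^{-1}b$ minimizes $V(f_\beta,\Gamma_N)+K^{-2}\|\beta\|^2$. Comparison with $\beta=0$ shows that $\|\beta_N\|=O(K)$.

Projection onto the positive semidefinite cone is a contraction. By Lemma 3(a), $\hat A-A$, $\hat b-b$ and hence $\hat\beta-\beta_N$ are all $\tilde O_p(N^{-1/4})$. Put $v_N=V(f_{\beta_N},\Gamma_N)$. Then

$$\hat V=\big\{v_N+2(\hat c-c(\Gamma_N))+\tilde O_p(N^{-1/4})\big\}_++K^{-1}.\tag{7}$$

By (6), $\hat V\ge\max(v_N,K^{-1})$ with probability tending to one.

*(ii) Linearization.* Let $T_N=T_p(\mu)-\sum_k\beta_{N,k}T_p(h_k)$, which has mean zero and variance $v_N$.

Since $h_1=1$, we have $A_{1l}=E_{\Gamma_N}h_l$ and $b_1=E_{\Gamma_N}\mu_0$. The first normal equation therefore reads

$$E_{\Gamma_N}(\mu_0-f_{\beta_N})=K^{-2}\beta_{N,1}=O(K^{-1}).$$

This controls the term in $\zeta$ in Lemma 3(b). Together with (1), it gives under either design

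$$\sqrt N(\hat\tau-\tau)=T_N+O_p(K^{-1}).\tag{8}$$

*(iii) Coverage.* The remainder in (8), divided by $\sqrt{\hat V}$, is $O_p(K^{-1/2})$. Along indices with $v_N\le K^{-2}$, the same holds for $T_N/\sqrt{\hat V}$, so coverage tends to one.

For the other indices we use the following bound (Ross, 2011, Section 3.2). Suppose that centered variables $D_i$ have dependency neighborhoods of size at most $H$ and that their sum has variance $\sigma^2$. Then the Wasserstein distance between $\sum_iD_i/\sigma$ and $\mathcal N(0,1)$ is at most a universal constant times

$$\frac{H^2}{\sigma^3}\sum_iE|D_i|^3+\frac{H^{3/2}}{\sigma^2}\Big(\sum_iED_i^4\Big)^{1/2}.$$

Here $H=\tilde O(1)$, both moment sums are $\tilde O(N)$, and $\sigma^2=Nv_N\ge N/K^2$. The bound is $\tilde O(N^{-1/2})$. Thus $T_N/\sqrt{v_N}$ is asymptotically standard normal, which proves (a).

*(iv) Length.* For every fixed finite vector $\beta$ and all large $N$,

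$$v_N\le V(f_\beta,\Gamma_N)+K^{-2}\|\beta\|^2\to V(f_\beta,\Gamma).$$

Hence $\limsup v_N\le V_{\rm eff}(\Gamma)$. With (8), this proves the claim about $\hat\tau$.

We have $V^*(\Gamma)=V_{\rm eff}(\Gamma)+2\{c^+(\Gamma)-c(\Gamma)\}$. Equation (7) and Theorem 1(b) therefore give $\hat V\le V^*(\Gamma)+o_p(1)$.

Finally, $-2\hat\beta^\top\hat b+\hat\beta^\top\hat A\hat\beta\le0$, so $\hat V\le(\bar\kappa+2\bar g_1)_++1$. Under Assumption 1 this is bounded by a constant. The bound on the expected length follows. ∎

## C Proof of Theorem 3

Fix an open weak neighborhood $\mathcal N$ of $\gamma$, and put $M_4=E_\gamma\{Y_0(1)^4+Y_0(0)^4\}+1$. Let $\mathcal U_N$ be the set of populations with $\Gamma_N\in\mathcal N$ whose fourth-moment average is at most $M_4$.

It suffices to prove both bounds with the risk replaced by its supremum over $\mathcal U_N$. A diagonal argument over shrinking neighborhoods then gives the required sequences.

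*(i) A finite block model.* Let $B$ be a cube of side $m$. Round every coordinate of $\theta_B$ toward zero onto a finite grid that contains zero. Let $\pi^\circ$ be the law of the rounded block under $\gamma$. Let $\pi$ be the mixture of $\pi^\circ$, with weight $1-\epsilon$, and the uniform law on all grid-valued blocks. Let $\gamma^\pi$ be the law of a uniformly shifted tiling by independent blocks of law $\pi$.

Choose $m$ large, then the grid wide and fine, and then $\epsilon>0$ small. We obtain $\gamma^\pi\in\mathcal N$ with fourth moment below $M_4$. Both $\epsilon$ and the $L^2(\gamma)$ rounding error $\eta$ of $\mu_0$ can be made arbitrarily small.

*(ii) Unbiased block estimators are adjustments.* Let $\vartheta\sim\pi$ be a block, $o$ its observation under Bernoulli assignment, and $\tau(\vartheta)$ the sum of its effects. Consider the map $\mathcal Eg=E[g(o)\mid\vartheta]$ between finite-dimensional $L^2$ spaces.

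For fixed covariates, $\mathcal E$ is the tensor product over sites of the maps

$$g\mapsto p\,g(1,y_1)+q\,g(0,y_0).$$

The kernel of the factor at site $i$ is spanned by $\xi_i$. The kernel of a tensor product is the sum of the subspaces in which one factor is restricted to its kernel. Thus $\ker\mathcal E$ consists of the sums $\sum_{i\in B}\xi_if^{(i)}$ in which $f^{(i)}$ does not depend on $(Z_i,Y_i)$.

Among the functions $\delta(o)$ with $\mathcal E\delta=\tau$, choose one that minimizes $v=Ee^2$, where $e=\delta-\tau$. It differs from the inverse probability weighted sum by an element of $\ker\mathcal E$. Hence

$$e=\sum_{i\in B}\xi_i(\mu_i-f^{(i)})$$

for some such functions $f^{(i)}$. We claim that

$$v/|B|\ge(1-\epsilon)\big(\sqrt{V_{\rm eff}(\gamma)}-\eta\big)_+^2.\tag{9}$$

Under $\gamma$, let $e'$ be the same sum, with each $f^{(i)}$ applied to the rounded observations and $\mu_i$ left unrounded. The triangle inequality gives

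$$\|e'\|_2\le\sqrt{v/(1-\epsilon)}+\eta\sqrt{|B|}.$$

Translate each $f^{(i)}$ so that site $i$ becomes the origin, and let $f$ be the average of these $|B|$ adjustments. Write $e'_a$ for the translate of $e'$ by $a$. By stationarity,

$$V(f,\gamma)=|B|^{-2}\sum_aE_\gamma[e'_0e'_a]=\lim_\Lambda\frac{\|\sum_{a\in\Lambda}e'_a\|_2^2}{|B|^2|\Lambda|}.$$

Take cubes $\Lambda$ whose side is a multiple of $m$, and split them into the $|B|$ residue classes modulo $m$. Within one class the blocks are disjoint, so the $e'_a$ are independent and centered given $\theta$. Each class sum therefore has squared norm $|\Lambda|\,\|e'\|_2^2/|B|$.

The triangle inequality over the classes gives $V(f,\gamma)\le\|e'\|_2^2/|B|$. Since $V_{\rm eff}(\gamma)\le V(f,\gamma)$, this proves (9). We may assume below that $v>0$, since otherwise the bounds to be derived are trivial.

*(iii) A least favorable direction.* By optimality, $e$ is orthogonal to $\ker\mathcal E$. Thus $\ell=E[e\mid o]$ lies in the range of the adjoint of $\mathcal E$. In other words, $\ell=E[u(\vartheta)\mid o]$ for some function $u$.

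We have $Eu=Ee=0$. Also $E[ue]=0$, because $E[e\mid\vartheta]=0$. With $I=E\ell^2$, it follows that

$$E(e-\ell)^2=v-I,\qquad E[(e-\ell)(u-\ell)]=-I.\tag{10}$$

Moreover, $\ell$ has conditional mean $Eu=0$ given the assignment.

*(iv) The limit experiment.* Fill $n_B=\lfloor n/m\rfloor^d$ disjoint blocks independently from $\pi_t=\pi\,(1+tu/\sqrt{n_B})$, and set $\theta_i=0$ at the remaining sites. For each fixed $t\in\mathbb R$, $\pi_t$ is a probability law once $N$ is large. Summing over blocks, put

$$L_N=\frac{\sum\ell}{\sqrt{n_B}},\qquad R_N=\frac{\sum(e-\ell)}{\sqrt{n_B}},\qquad R'_N=\frac{\sum(u-\ell)}{\sqrt{n_B}},\qquad J_N=\frac{\sum\delta-N\,C_N}{\sqrt{n_B}}.$$

Then $\tau\in C_N$ if and only if $L_N+R_N\in J_N$. We represent $J_N$ by its midpoint in $[-\infty,\infty]$ and its length in $[0,\infty]$.

Let $c=\liminf_N\sup_{\mathcal U_N}\sqrt N\,E|C_N|$, which we may assume finite, and pass to a subsequence that attains it.

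First take $t=0$. Under both designs, the frequencies of the assignment patterns across blocks converge in probability to their Bernoulli values. The central limit theorem for bounded independent variables, applied given $Z$, yields $L_N\Rightarrow\mathcal N(0,I)$.

Given all the data, including any auxiliary randomization, the blocks are still independent. The summands of $(R_N,R_N')$ are then centered, and their average covariance matrix converges in probability. The conditional law of $(R_N,R_N')$ therefore converges in probability to a fixed normal law. Along a further subsequence,

$$(L_N,J_N,R_N,R_N')\Rightarrow(L,J,R,R'),$$

where $(R,R')$ is centered normal, satisfies (10), and is independent of $(L,J)$.

The log likelihood ratio of $t$ against $0$ is $t(L_N+R_N')-t^2Eu^2/2+o_p(1)$. The limiting likelihood ratio has mean one, so the laws are contiguous. By Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), the limit law under $t$ is the law under $0$ tilted by this ratio.

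Under $t$, the pair $(L,J)$ thus has relative density $\exp(tL-t^2I/2)$. Independently of it, $R\sim\mathcal N(-tI,\,v-I)$.

*(v) Conclusion.* The populations just constructed take values in a fixed finite set, so validity holds uniformly over them. The portmanteau theorem for closed sets gives $P_t(L+R\in J)\ge1-\alpha$ for every $t$. Here $J$ is taken to be closed, and an interval of infinite length counts as covering.

By the law of large numbers and contiguity, the population belongs to $\mathcal U_N$ with probability tending to one. Truncating the length, passing to the limit and then removing the truncation gives $E_t|J|\le c\sqrt{|B|}$.

Now draw $t\sim\mathcal N(0,\sigma^2)$ in the limit experiment. Given $(L,J)$, the parameter $t$ is normal with variance $(I+\sigma^{-2})^{-1}$. Hence $L+R$ is conditionally normal with variance

$$v_\sigma=v-I+\frac{I^2}{I+\sigma^{-2}},$$

which tends to $v$ as $\sigma\to\infty$.

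An interval of length $x$ has probability at most $2\Phi(x/(2\sqrt{v_\sigma}))-1$ under such a law, where $\Phi$ is the standard normal distribution function. This bound is increasing and concave in $x$. Jensen's inequality gives

$$1-\alpha\le2\Phi\Big(\frac{c\sqrt{|B|}}{2\sqrt{v_\sigma}}\Big)-1.$$

Letting $\sigma\to\infty$, we obtain $c\ge2z\sqrt{v/|B|}$. Together with (9), this proves (a).

For (b), replace $C_N$ by the point $\tilde\tau$, and let $c=\liminf_N\sup_{\mathcal U_N}N\,E(\tilde\tau-\tau)^2$. The same truncation gives $E_t(L+R-J)^2\le c|B|$ for every $t$. Under the normal mixture, this mean squared error is at least the conditional variance $v_\sigma$. Hence $c\ge v/|B|$, and (9) applies. ∎

## D Proofs for Section 5

**Proof of Proposition 1.** Given $\theta$, the variables $\xi_i$ are orthonormal. For $i\in\Lambda$, the inner product of $\sum_{j\in\Lambda}D_j$ with $\xi_i$ is $\mu_i-E[f_i\mid\theta]$. Bessel's inequality and (5) give

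$$V(f,\gamma)\ge E_\gamma\big(\mu_0-E[f_0\mid\theta]\big)^2\ge E_\gamma\operatorname{Var}\big(\mu_0\mid X_0,(\theta_j)_{j\ne0}\big).\tag{11}$$

(a) Every $\gamma\in\Pi(\Gamma)$ has the same laws of $(X_0,Y_0(1))$ and $(X_0,Y_0(0))$. By the Fréchet–Hoeffding inequality, $c(\gamma)$ is at most its value under conditional comonotonicity. The law with independent sites and this coupling belongs to $\Pi(\Gamma)$, so it is least favorable. Under it, $f=E[\mu_0\mid X_0]$ attains (11).

(b) Constant effects are comonotone, so $c^+(\Gamma)=c(\Gamma)$. Also, $\theta_j$ is almost surely a function of $O_j$. The function $f=E[\mu_0\mid X_0,(\theta_j)_{0<|j|\le r}]$ is therefore an adjustment whose value does not depend on $Z$. For this $f$, the terms with $j\neq0$ in (2) vanish.

As $r\to\infty$, martingale convergence shows that $V(f,\Gamma)$ tends to the right side of (11). Finally, $\mu_0$ equals $Y_0(0)/\sqrt{pq}$ plus a constant. ∎

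**Proof of Proposition 2.** Let $W$ collect the covariates and $(Y_j(0))_{j\ne0}$, and write $Y_0(0)=\psi(W)$. Each of $(Y_0(0),W)$ and $(Y_0(1),W)$ contains one potential outcome per site. Their laws are therefore the same throughout $\Pi(\Gamma)$. The first law forces $Y_0(0)=\psi(W)$ under every $\gamma\in\Pi(\Gamma)$. The second then determines the law of $(Y_0(1),\psi(W))$.

For the moving sum, consider

$$\sum_{|j|<k}(-1)^j(1-|j|/k)\,Y_j(0).$$

It is a sum of $2k$ distinct variables $\eta_j$ with coefficients $\pm1/k$. Its variance is $2\operatorname{Var}(\eta_0)/k\to0$, and the coefficient of $Y_0(0)$ is one. Thus $Y_0(0)$ is an $L^2$ limit of affine functions of the other control outcomes. ∎

**Proof of Proposition 3.** (a) A law $\gamma\in\Pi(\Gamma)$ has the same means and covariances as $\Gamma$, except that $C_{10}(0)=C_{01}(0)$ changes by $\Delta=c(\gamma)-c(\Gamma)$. Its cross-spectrum is $S_{10}+\Delta$.

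A spectral density matrix is positive semidefinite, so $|S_{10}+\Delta|^2\le S_{11}S_{00}$ at every frequency. This is equivalent to $-\Delta^-\le\Delta\le\Delta^+$. Conversely, each such $\Delta$ defines a stationary Gaussian law with the same means. If $\Gamma$ is Gaussian, that law belongs to $\Pi(\Gamma)$.

(b) Centering the two arms changes $\mu_0$ by a constant, which $f$ can absorb. We therefore assume zero means.

*Reduction to linear weights.* Given $Z$, project the sum in (5) onto the closed linear span of the potential outcomes. This does not increase its norm, and it leaves each $\mu_i$ unchanged. For Gaussian variables, the projection of a function of finitely many of them lies in their own span. We may thus assume that

$$f_0=\sum_{0<|j|\le r}a_j(Z)\,Y_j,$$

where each $a_j$ is local and does not depend on $Z_0$.

Collect the coefficient of each $Y_i$. Up to boundary terms with second moment $o(|\Lambda|)$, the sum in (5) becomes $\sum_{i\in\Lambda}(w_iY_i-\tau_i)$, where

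$$w=\frac{Z_0}p-\frac{1-Z_0}q-\sum_{j\ne0}\xi_{-j}\,(a_j)_{-j}.$$

This is a local function of $Z$ that satisfies

$$E[wZ_0]=1,\qquad E[w(1-Z_0)]=-1.\tag{12}$$

Conversely, let a local $w$ satisfy (12). Then $w-Z_0/p+(1-Z_0)/q$ has mean zero given $Z_0$. Each monomial in its multilinear expansion in the $\xi_j$ therefore contains some $\xi_j$ with $j\neq0$. Hence $w$ has the displayed form.

*The optimal weights.* Since $E[w_iY_i\mid\theta]=\tau_i$, we obtain

$$V(f,\Gamma)=\langle w,\mathbf Qw\rangle-S_\tau,\qquad \mathbf Qw=\sum_jC_{Z_0Z_j}(j)\,w_j,$$

where the inner product is that of $L^2$ of the Bernoulli field.

The eigenvalues of $S(\omega)$ lie in an interval $[\lambda,\lambda^{-1}]$ with $\lambda>0$. So do those of the covariance matrix $\Sigma_Z$ of the observed outcomes on any cube, because it is a principal submatrix of the full covariance. Since $\langle w,\mathbf Qw\rangle=\lim|\Lambda|^{-1}E[w_\Lambda^\top\Sigma_Zw_\Lambda]$, the self-adjoint operator $\mathbf Q$ has its spectrum in the same interval.

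Put $\chi_a=\mathbb 1\{Z_0=a\}$ and $\mathcal I_{ab}=\langle\chi_a,\mathbf Q^{-1}\chi_b\rangle$. Local functions are dense in the affine set (12). Minimizing the quadratic form over that set gives

$$V_{\rm eff}(\Gamma)=(1,-1)\,\mathcal I^{-1}(1,-1)^\top-S_\tau.$$

*Generalized least squares.* Let $F$ be the $N\times2$ matrix of arm indicators. Given $Z$, the estimator of the two means has covariance $(F^\top\Sigma_Z^{-1}F)^{-1}$.

For each integer $k\ge0$, summability and the law of large numbers for local functions of $Z$ give

$$N^{-1}(F^\top\Sigma_Z^kF)_{ab}\to\langle\chi_a,\mathbf Q^k\chi_b\rangle$$

in probability. Approximating $1/x$ uniformly by polynomials on $[\lambda,\lambda^{-1}]$ yields $N^{-1}F^\top\Sigma_Z^{-1}F\to\mathcal I$. Hence $V_{\rm GLS}=(1,-1)\mathcal I^{-1}(1,-1)^\top$. With part (a), this proves the equality in (4).

For the inequality, $S_{10}(0)$ is real, so

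$$2\Delta^+\le2\sqrt{S_{11}(0)S_{00}(0)}-2S_{10}(0)\le S_{11}(0)+S_{00}(0)-2S_{10}(0)=S_\tau.\qquad∎$$
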